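# On the query complexity of constant-free erasing pattern languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant-free pattern is a string of variables. Its erasing language consists of the words that result when each variable is replaced by a word, possibly the empty one. Lange and Zilles observed that such languages can be learned in the limit with membership, restricted subset, or restricted superset queries. We determine what this costs, over every finite alphabet with at least two letters.

For target patterns of length $n$, we give a learner that converges in polynomial time after $n\log_2 n+O(n)$ restricted superset queries, all of them constant-free patterns. No yes/no queries of any kind improve the leading term. The queries have to be large. If $n$ is known and each query may have $K$ variables, $n\le K\le n^3$, then the optimal number of queries is $(n^3/K)^{n/3}$ up to a factor $2^{O(n)}$. Polynomial learning becomes possible at $K=\Theta(n^3)$. Membership or restricted subset queries alone take $2^{\Theta(n)}$ queries.

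Finally, for a polynomial-time learner that must halt without knowing $n$, it is necessary and sufficient to add $\Theta(\log\log n)$ restricted subset queries to the superset queries. Over three or more letters, extra restricted superset queries can take their place. This answers the constant-free case of a question of Lange and Zilles.

## 1 Introduction

Patterns are strings of constants and variables (Angluin [1]). A pattern generates a word when all occurrences of each variable are replaced by one and the same string of constants. If the empty string is an admissible replacement, the generated words form an *erasing pattern language* (Shinohara [16]). We study the class $\mathcal C$ of all erasing languages of *constant-free* patterns, also called terminal-free patterns. Neither the number of variables nor their frequency is restricted.

In Angluin's model [2], a learner obtains information about a target language $L$ from an oracle. We consider three types of queries, each answered by 'yes' or 'no'.

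*Membership queries.* The learner names a word $w$ and is told whether $w\in L$.

*Restricted subset queries.* The learner names a language $L'$ and is told whether $L'\subseteq L$.

*Restricted superset queries.* The learner names a language $L'$ and is told whether $L\subseteq L'$.

Originally, $L'$ must belong to the class being learned. Queries that need not obey this rule are called *extra* queries [10]. Since no counterexamples are ever returned, we usually omit the word 'restricted'.

Angluin [2] learned the non-erasing pattern languages in polynomial time with superset queries. Nessel and Lange [13] showed that the erasing case behaves quite differently. According to Lange and Zilles [10], none of the three query types suffices for one-shot learning of the constant-free $k$-variable languages, $k\ge2$.

Lange and Zilles offered two remedies. First, each query type suffices for all erasing pattern languages if the learner only has to converge in the limit [10, Theorem 2]. No bound on the number of queries was given. Second, extra superset queries suffice for the $k$-variable languages. They reported polynomial bounds for $k\le2$ and for non-cross patterns, and left the case $k\ge3$ open, also without constants.

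Reidenbach proved that $\mathcal C$ is learnable from positive data over three or more letters [15], but not over two [14]. Later work on this class concerns descriptive patterns [6], teaching [7], and language generation [12]. We know of no earlier polynomial bound for learning $\mathcal C$ with queries taken from $\mathcal C$.

This paper determines how efficient the two remedies can be made for $\mathcal C$. In the table below, $n$ bounds the length of the target pattern, and every entry stands for both an upper and a lower bound. Logarithms are binary. The alphabet has at least two letters, and at least three in the last row.

| Type of queries | Setting | Number of queries |
|---|---|---|
| superset | in the limit, or $n$ known | $(1+o(1))\,n\log n$ |
| superset, at most $K$ variables, $n\le K\le n^3$ | $n$ known | $(n^3/K)^{n/3}\cdot2^{\pm O(n)}$ |
| membership, or subset | in the limit, or $n$ known | $2^{\Theta(n)}$ |
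| superset and subset | one-shot, polynomial time | $(1+o(1))\,n\log n$, of which $\Theta(\log\log n)$ are subset queries |
| extra superset | one-shot | $(1+o(1))\,n\log n$ |

Thus the three query types, which all learn $\mathcal C$ in the limit, differ exponentially in cost. Extra superset queries help the learner to stop, but they do not change the leading term of the number of queries. The last row settles the constant-free case of the question in [10], with a bound independent of $k$. Targets with constants are not treated here.

The main obstacle is that an erasing pattern cannot force a variable to be non-empty. Hence the learner cannot address individual positions of the target, as Angluin's learner does. Instead, we build one pattern of polynomial length that tests simultaneously all ways in which a variable of the current hypothesis can be too general.

Several ingredients come from elsewhere. The condition that we call anchoring appears in Reidenbach's work on telltales [15]. Alternating a refinement step with a minimization step is a scheme used, for example, by ten Cate and Dalmau [4] for conjunctive queries. Our minimization uses binary splitting as in group testing [8]. The lower bound in Theorem 3 adapts the counting argument for permutation superpatterns [3].

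## 2 Preliminaries

Let $\Sigma$ be a finite alphabet containing distinct letters $a$ and $b$, and let $x_1,x_2,\dots$ be variables. From now on, a *pattern* is a non-empty string of variables, unless constants are mentioned explicitly. We write $\mathrm{var}(q)$ for the set of variables of $q$, and $L(q)$ for the set of images of $q$ under morphisms into $\Sigma^*$. Morphisms may erase. We write $q\to p$ if some morphism maps $q$ to $p$. A *projection* of $q$ results from deleting all occurrences of some variables. Patterns with the same language are *equivalent*.

Let $\mathcal C_n$ be the class of languages of patterns of length at most $n$. All learners are deterministic, and they write out the words and patterns they query in full. A *one-shot* learner halts with a correct pattern. *Learning $\mathcal C_n$* means one-shot learning with $n$ given.

A learner *in the limit* holds a hypothesis at all times, and its hypotheses must stabilize on a correct pattern. Its queries and its time are counted up to stabilization. If it needs at most $Q$ queries on $\mathcal C_n$, then stopping it after $Q$ queries yields a learner for $\mathcal C_n$. So lower bounds for $\mathcal C_n$ also apply in the limit.

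Our lower bounds allow constants in the queries. A superset query containing a constant is always answered 'no', since every target contains the empty word. A constant-free superset query in which some variable occurs exactly once is always answered 'yes'. We call both kinds *trivial*.

The first lemma goes back to Filè [5] and Jiang *et al.* [9]. We recall the proof because it is reused later. Call $s_i=ab^ia$, $i\ge1$, a *segment*, and define a morphism by
$$\gamma_T(x_j)=s_{(j-1)T+1}\cdots s_{jT}.$$

**Lemma 1.** *If $|q|\le T$, then $\gamma_T(p)\in L(q)$ iff $q\to p$. Consequently, for all patterns $p$ and $q$, $L(p)\subseteq L(q)$ iff $q\to p$.*

*Proof.* Clearly $q\to p$ implies $L(p)\subseteq L(q)$. Suppose $\tau(q)=\gamma_T(p)$. This cuts $\gamma_T(p)$ into $|q|$ *pieces*, one for each position of $q$. There are fewer than $T$ cuts. So for each $x\in\mathrm{var}(p)$ we can choose a segment of $\gamma_T(x)$ none of whose occurrences has a cut in its interior.

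The word $s_i$ occurs in $\gamma_T(p)$ only as a segment. Define $\varphi(y)$ by reading the chosen segments in $\tau(y)$ from left to right, writing $x$ for the segment chosen for $x$. Then $\varphi(q)=p$. □

Let $\varphi$ be a morphism defined on $\mathrm{var}(q)$. A symbol is *private* to $x$ if it occurs exactly once in $\varphi(x)$ and in no $\varphi(y)$ with $y\ne x$. If such a symbol exists, then $\varphi$ *anchors* $x$.

**Lemma 2.** *Let $\theta(q)=q'$, and let $\varphi$ be defined on $\mathrm{var}(q')$.*

*(i) If $\theta$ anchors every variable of $q$, then $q$ and $q'$ are equivalent.*

*(ii) If $\varphi\circ\theta$ anchors $x$, then $\theta$ anchors $x$.*

*(iii) If $\varphi\circ\theta$ anchors $x$ and $\theta(x)$ is a single variable $x'$, then $\varphi$ anchors $x'$.*

*Proof.* For (i), map one private symbol of each $x$ to $x$ and erase all other symbols. This maps $q'$ to $q$.

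Now let $z$ be private to $x$ under $\varphi\circ\theta$. Some variable $x'$ of $\theta(x)$ has $z$ in its image. A second occurrence of $x'$ among the words $\theta(y)$ would produce a second $z$, which proves (ii). In (iii), every other variable of $q'$ occurs in some $\theta(y)$ with $y\ne x$, so its image does not contain $z$. □

## 3 Strength of restricted superset queries

**Theorem 1.** *The class $\mathcal C$ is learnable in the limit with superset queries from $\mathcal C$, using $n\log n+O(n)$ queries and polynomial time on targets in $\mathcal C_n$. The same bounds hold for learning $\mathcal C_n$, $n\ge2$, with queries that have at most $n^3$ variables.*

Fix a target pattern $p$ with $|p|\le n$. By Lemma 1, the superset query $q$ asks whether $q\to p$. A *parse* of $q$ is a morphism $\varphi$ with $\varphi(q)=p$. Call $q$ *tight* if it has a parse and no parse erases a variable. The pattern $x_1$ is tight. A tight pattern $q$ has the following properties.

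- Its length is at most $n$.
- If $\theta(q)\to p$, then $\theta$ erases no variable of $q$.
- If $q$ has at least two variables, then each occurs at least twice. Otherwise a variable occurring once could generate all of $p$.

For example, let $p=x_1^2x_2^2x_1^2$. Then $q=y_1^2y_2^2y_3^2$ is tight, and the learner still has to discover that $y_1$ and $y_3$ share a symbol. The query $(y_1z)^2y_2^2(y_3z)^2$ reveals nothing, because it is equivalent to $q$. The useful question is whether $y_1$ can be built from shared symbols *only*, that is, whether some parse fails to anchor $y_1$.

### 3.1 Testing for anchors

A *slot* of $y\in\mathrm{var}(q)$ is a pair $(y,j)$ with $j\ge1$. A *family* is a finite set $F$ whose members are sets of one, two, or three slots, called singletons, pairs, and triples. Fix an order on all such sets, and give each set $B$ a new variable $z_B$. Define
$$\theta_F(y)=w_1w_2\cdots,$$
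where $w_j$ lists, in the fixed order, the variables $z_B$ with $B\in F$ and $(y,j)\in B$.

Call $F$ *good* if $\theta_F(q)\to p$. The empty family is not good, and any other family can be tested with one superset query. Removing $B$ from $F$ deletes $z_B$ from $\theta_F(q)$. Hence supersets of good families are good, and $\theta_G(q)$ is tight whenever $G$ is an inclusion-minimal good family.

For $x\in\mathrm{var}(q)$ and $r\ge1$, let $F(x,r)$ consist of the following sets of slots $(y,j)$ with $j\le r$:

- all singletons whose slot does not belong to $x$;
- all pairs containing at least one slot of $x$;
- all triples of slots of $x$.

**Lemma 3.** *(i) If a parse $\varphi$ of $q$ does not anchor $x$, then the slots $(y,j)$ with $j\le|\varphi(y)|$ have a partition that is a good subfamily of $F(x,n)$.*

*(ii) For $r\ge n$, the family $F(x,r)$ is good iff some parse of $q$ does not anchor $x$.*

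*Proof.* (i) Label the slot $(y,j)$ with the $j$-th symbol of $\varphi(y)$. Consider a symbol $z$ of $\varphi(x)$. If it occurs there at least twice, divide the slots of $x$ labelled $z$ into pairs and at most one triple. If it occurs there once, then it also occurs in some $\varphi(y)$, $y\ne x$, because it is not private. In this case pair its slot in $x$ with one slot of $y$ labelled $z$. Make all remaining labelled slots singletons.

The resulting partition $P$ is contained in $F(x,n)$, and the slots within each member carry the same label. Mapping each $z_B$ to that label sends $\theta_P(y)$ to $\varphi(y)$ for every $y$. So $P$ is good.

(ii) One direction follows from (i). Conversely, let $F=F(x,r)$, and let $\varphi$ be a parse of $\theta_F(q)$. Every variable of $\theta_F(x)$ occurs at least twice among the words $\theta_F(y)$, so $\theta_F$ does not anchor $x$. By Lemma 2(ii), neither does the parse $\varphi\circ\theta_F$ of $q$. □

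We measure progress by $\Phi(q)=|q|-|\mathrm{var}(q)|$. Let $q$ be tight, and let $f_y$ be the number of occurrences of $y$ in $q$. Let $G$ be a good family with $\alpha$ pairs and $\beta$ triples. The pattern $\theta_G(q)$ has $|G|$ variables, and $\sum_y|\theta_G(y)|=|G|+\alpha+2\beta$. Therefore
$$\Phi(\theta_G(q))-\Phi(q)=\alpha+2\beta+\sum_y(f_y-1)\bigl(|\theta_G(y)|-1\bigr).\tag{1}$$
No term of the sum is negative, since $\theta_G$ erases no variable.

### 3.2 Refining a hypothesis

We use the following *pruning* routine. Suppose some members of a good family are arranged in at most $r$ lists of length at most $s$. Process the lists in turn. Ask whether the family stays good when the unprocessed rest of the current list is removed. If so, remove it and go to the next list. If not, find by binary search the longest removable prefix of that rest. Remove the prefix, keep the next member, and continue behind it.

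The family remains good. A kept member cannot be removed when it is kept, and hence cannot be removed later. If $d$ members are kept, the routine asks at most $r+d(\lceil\log s\rceil+1)$ queries.

Now let $q$ be tight with $v$ variables, and suppose $F(x,N)$ is known to be good. To *refine $q$ at $x$*, proceed as follows.

1. Try $r=1,2,\dots$ until $F(x,r)$ is good. Continue with this family.
2. Prune the triples, listed according to their first slot. There are at most $r$ lists of length at most $r^2$.
3. Prune the pairs, listed according to their first slot in $x$. There are at most $r$ lists of length at most $rv$. Call $y\ne x$ *untouched* if no kept pair contains a slot of $y$.
4. In the image of each $y\ne x$, shorten every maximal run of singleton variables to its first variable.
5. For each remaining singleton that does not belong to an untouched variable, ask whether it can be removed, and remove it if so.
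6. Replace $q$ by $\theta_G(q)$, where $G$ is the resulting family.

Step 4 needs no query, because the first variable of a run can take over the image of the whole run. Afterwards the image of an untouched $y$ is a single variable, which we call $y$ again. All other variables of $\theta_G(q)$ are *new*.

**Lemma 4.** *Refinement produces a tight pattern and increases $\Phi$ by some $\Delta\ge1$. It creates at most $3\Delta$ new variables and asks at most $\Delta\log n+O(\Delta)$ queries.*

*Proof.* The singleton of an untouched variable cannot be removed, since $q$ is tight. No other member of $G$ can be removed, by steps 2, 3, and 5. So $G$ is minimal and $\theta_G(q)$ is tight.

Let $G$ have $\alpha$ pairs and $\beta$ triples, and put $\ell=|\theta_G(x)|$. Then $1\le\ell\le n$, and by (1),
$$\alpha+\beta\le\ell\le2\alpha+3\beta\le2\Delta.$$
In particular, $\Delta\ge1$. A variable $y\ne x$ that meets $d\ge1$ kept pairs has at most $d+1\le2d$ singletons after step 4. Thus step 5 asks at most $2\alpha$ queries, and there are at most $3\alpha+\beta\le3\Delta$ new variables.

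The same count shows that every word $\theta_G(y)$ has length at most $2\ell+1$. Give its $j$-th position the slot $(y,j)$. This turns $G$ into a subfamily of $F(x,2\ell+1)$ that yields the same pattern up to renaming. Since $r$ was least, $r\le2\ell+1\le3\ell$. The total number of queries is therefore at most
$$(\alpha+2\beta)\log\ell+\alpha\log v+O(\ell).$$

If $v=1$, this is at most $\Delta\log n+O(\Delta)$. If $v\ge2$, then $f_x\ge2$, and (1) gives $\Delta\ge\alpha+2\beta+\ell-1$. The bound now follows by adding
$$2\beta\log\ell+\alpha\log v\le(\alpha+2\beta)\log n
\quad\text{and}\quad
\alpha\log\ell\le(\ell-1)\log n+\log\ell.$$
□

*Proof of Theorem 1.* The learner starts with $q=x_1$ and $N=2$. Its hypothesis is always the current $q$. It repeats the following *phase*.

1. Declare all variables of $q$ open.
2. While there is an open variable $x$, test whether $F(x,N)$ is good. If not, declare $x$ closed. Otherwise refine $q$ at $x$. New variables are open, and untouched variables keep their status.
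3. Replace $N$ by $2\max\{N,|q|\}$.

The pattern $q$ is always tight, so $0\le\Phi(q)<n$. By Lemma 4, all refinements together ask at most $n\log n+O(n)$ queries and create at most $3n$ new variables. Each test in step 2 uses up an open variable. Hence every phase ends.

Consider the first phase with $N\ge n$. We claim that every closed variable is anchored by every parse of the current pattern. By Lemma 3(ii), this holds when the variable is closed. Suppose a closed variable $y$ is untouched by a refinement $\theta_G$, and let $\varphi$ be a parse of $\theta_G(q)$. Then $\varphi\circ\theta_G$ is a parse of $q$ and anchors $y$. By Lemma 2(iii), $\varphi$ anchors $y$. This proves the claim.

At the end of this phase all variables are closed, so $L(q)=L(p)$ by Lemma 2(i). By Lemma 3(ii), no later test succeeds, and $q$ never changes again.

It remains to count the tests in step 2. A phase with parameter $N$ starts with at most $N/2$ variables. The parameter at least doubles from phase to phase, and its first value $N\ge n$ is at most $2n$. So there are $O(n)$ tests up to the end of that phase. All families used until then have $O(n^3)$ members, and the running time is polynomial.

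If $n\ge2$ is known, run a single phase with $N=n$. A tight pattern has $v\le n/2$ variables, so
$$|F(x,n)|=(v-1)(n+n^2)+\binom n2+\binom n3\le n^3.$$
□

The leading term cannot be improved, whatever extra queries are admitted.

**Theorem 2.** *Learning $\mathcal C_n$ with arbitrary yes/no queries takes at least $n\log n-O(n\log\log n)$ queries.*

*Proof.* Put $f=\lceil\log n\rceil$ and $m=\lfloor n/f\rfloor$. Up to renaming, there are $(mf)!/(f!^m\,m!)$ patterns with $m$ variables that each occur $f$ times.

Suppose $\varphi$ maps one such pattern to another. Counting occurrences shows that each variable of the second appears exactly once among the words $\varphi(y)$. So the second pattern is determined, up to renaming, by the first and the lengths $|\varphi(y)|$. These lengths sum to $m$, which leaves at most $\binom{2m-1}{m}\le4^m$ possibilities. Hence
$$\log|\mathcal C_n|\ge\log\frac{(mf)!}{f!^m\,m!\,4^m}\ge n\log n-O(n\log\log n).$$
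A learner asking at most $Q$ queries distinguishes at most $2^Q$ targets. □

## 4 Limits to the efficiency of query learners

### 4.1 Queries with few variables

The queries above have many more variables than the target. We show that this is unavoidable. Let $Q(n,K)$ be the least worst-case number of superset queries for learning $\mathcal C_n$ when every query is a pattern with at most $K$ variables.

**Theorem 3.** *(i) There is a constant $C$ such that, for $n\ge3$ and $n\le K\le n^3$,*
$$C^{-n}\,(n^3/K)^{n/3}\le Q(n,K)\le C^{n}\,(n^3/K)^{n/3}.$$
*(ii) $Q(n,n^3)\le n\log n+O(n)$, whereas $Q(n,K)\ge2^{\Omega(n)}$ for $K\le n^3/200$.*

*Proof.* We begin with the lower bounds. Put $m=\lfloor n/3\rfloor$. Consider the patterns with $m$ variables that each occur three times. Up to renaming, there are $(3m)!/(6^m\,m!)$ of them, and none generates $\Sigma^*$.

Let $q$ be a non-trivial query, and let $\varphi(q)$ be one of these patterns. Every variable of $q$ occurs at least twice, and $3$ is not a sum of two or more integers greater than $1$. So each variable of $\varphi(q)$ appears exactly once among the words $\varphi(y)$. Thus $\varphi(q)$ is determined, up to renaming, by the lengths $|\varphi(y)|$, which sum to $m$. It follows that $q$ is answered 'yes' for at most $\binom{K+m-1}{m}\le(K+m)^m/m!$ of the patterns.

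Run a learner on the target $L(x_1)=\Sigma^*$. All its non-trivial queries are answered 'no'. For each of our patterns, one of these queries must have the answer 'yes', since otherwise the learner would output $\Sigma^*$ on that target too. Using $(3m)!\ge(3m/e)^{3m}$ and $6e^3<121$, we obtain
$$Q(n,K)\ge\frac{(3m)!}{6^m(K+m)^m}\ge\left(\frac{(3m)^3}{121\,(K+m)}\right)^{m}.$$
This gives both lower bounds. The upper bound in (ii) is part of Theorem 1.

For the upper bound in (i), put $t=\lfloor K/n\rfloor\ge K/(2n)$ and $R=n/K^{1/3}$, so that $1\le R\le n$. The learner keeps a tight pattern $q$, initially $x_1$, and works in rounds.

In a round it considers every $x\in\mathrm{var}(q)$ and every choice of positive integers $r_y$ with $\sum_yr_y\le n$. There are at most $n2^n$ such combinations. For each, it takes the slots $(y,j)$ with $j\le r_y$. It divides the pairs of these slots into as few groups of size at most $t$ as possible, and does the same with the triples. There are at most $R^3+1\le2nR^2$ groups of pairs and at most $nR^3/3+1\le2nR^3$ groups of triples.

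A *candidate* is a family made of $s$ singletons not belonging to $x$, $\alpha$ groups of pairs, and $\beta$ groups of triples, where $s+2\alpha+3\beta\le n$. It has at most $nt\le K$ members. For given $\alpha$ and $\beta$, the number of candidates is at most
$$2^n\cdot\frac{(2nR^2)^\alpha}{\alpha!}\cdot\frac{(2nR^3)^\beta}{\beta!}\le2^ne^{4n}R^n.$$
The learner tests all candidates, which takes $2^{O(n)}R^n$ queries per round.

Suppose some parse $\varphi$ fails to anchor some $x$. For $r_y=|\varphi(y)|$, the partition from Lemma 3(i) is contained in a candidate, and that candidate is good. So if no candidate is good, then $L(q)=L(p)$ by Lemma 2(i), and the learner halts.

Otherwise it reduces a good candidate to a minimal good family $G$, using at most $K$ queries, and replaces $q$ by the tight pattern $\theta_G(q)$. Since $\theta_G(x)$ is not empty, $G$ contains a pair or a triple. By (1), $\Phi$ increases. Hence there are at most $n$ rounds. □

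### 4.2 Membership and restricted subset queries

The exponential lower bound in [10, Theorem 14] uses many pairwise disjoint languages. No two languages in $\mathcal C$ are disjoint. Instead, we construct many languages whose pairwise intersections coincide, and apply an adversary argument of Angluin [2].

**Theorem 4.** *Consider learning the languages of two-variable patterns of length at most $n$, with $n$ known.*

*(i) With membership queries and extra subset queries, $\Omega(2^n/\sqrt n)$ queries are necessary.*

*(ii) Fix $k\ge2$. If superset queries with at most $k$ variables are allowed as well, then $2^{n/2}/n^{O(k)}$ queries are still necessary.*

*Proof.* We may assume $n=2m\ge10$. Let $W$ be the set of patterns that begin with $xy\,yx\,xxyy$ and consist of $m$ occurrences of each of $x$ and $y$. Then $|W|=\binom{n-8}{m-4}=\Omega(2^n/\sqrt n)$. We claim that distinct $p,p'\in W$ satisfy
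$$L(p)\cap L(p')=L(x^m).$$

Erasing $y$ shows that $L(x^m)$ lies in both languages. Conversely, suppose a word arises from $p$ by substituting $(X,Y)$ for $(x,y)$, and from $p'$ by substituting $(X',Y')$. Then $|XY|=|X'Y'|$, and comparing prefixes gives
$$U:=XY=X'Y',\qquad V:=YX=Y'X',\qquad XUY=X'UY'.$$
If $U=V$, the word is $U^m$, as required.

Assume $U\ne V$. We use two standard facts [11]: two non-commuting words generate a free monoid of rank two, and the words commuting with a non-empty word are the powers of its primitive root. By the first fact, $X=X'$ would imply $p=p'$. So, by symmetry, we may write $X'=XZ$ and $Y=ZY'$ with $Z$ non-empty. The third equation yields $UZ=ZU$. The second reads $V=ZY'X=Y'XZ$ and yields $VZ=ZV$. Since $|U|=|V|$, the second fact gives $U=V$, a contradiction. This proves the claim.

The languages $L(p)$, $p\in W$, are distinct. Indeed, each contains a word of length $2m$ beginning with $abba$, and no such word lies in $L(x^m)$.

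The adversary answers 'yes' if this is correct for all of $W$, and 'no' otherwise. By the claim, a negative answer to a membership or subset query excludes at most one member of $W$. The learner must exclude $|W|-1$ members, which proves (i).

For (ii), let $q$ be a non-trivial superset query with at most $k$ variables. If $\varphi(q)\in W$, then the images of the variables of $q$ are words over $\{x,y\}$ of total length at most $m$. So the query excludes at most $\binom{m+k}{k}2^m$ members of $W$. □

In particular, for fixed $k\ge2$, the constant-free $k$-variable languages are not polynomially learnable with queries from their own class. This holds even if all three query types are combined and $n$ is known.

By the proof of Theorem 2, searching through $\mathcal C_n$ would take $n^{(1-o(1))n}$ queries. The next result shows that the single exponential in Theorem 4(i) is nevertheless the right order of growth for the whole class.

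**Theorem 5.** *The class $\mathcal C_n$ is learnable with $2^{O(n)}$ subset queries from $\mathcal C_n$, and also with $2^{O(n)}$ membership queries. The same numbers of queries suffice for learning $\mathcal C$ in the limit.*

Call a pattern *succinct* if no shorter pattern is equivalent to it. We need two simple observations.

First, only the identity maps a succinct pattern $h$ to itself. An erasing morphism doing so would yield a shorter equivalent projection, and a non-erasing one fixes every position.

Second, if a succinct $h$ is equivalent to $g$, then $h$ is a projection of $g$ up to renaming. To see this, take $\varphi(g)=h$, and let $g'$ be the projection of $g$ to the variables not erased by $\varphi$. It is equivalent to $h$ and not longer. So $g'$ is succinct, and $\varphi$ maps its variables to single variables. Composing $\varphi$ with a morphism from $h$ to $g'$ gives the identity. Hence $\varphi$ is injective on $\mathrm{var}(g')$.

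**Lemma 5.** *Let $h$ be a succinct projection of $p$ with $h\not\to p$. Then the variables of $p$ outside $h$ can be mapped to two new variables so that the resulting pattern $g$ still satisfies $h\not\to g$.*

*Proof.* Write $h=y_1\cdots y_m$ and $p=u_0y_1u_1\cdots y_mu_m$. A *colouring* $\kappa$ fixes $\mathrm{var}(h)$ and maps every other variable to a variable outside $\mathrm{var}(h)$. The identity is a colouring.

For $y\in\mathrm{var}(h)$, let $P_y(\kappa)$ be the length of the longest common prefix of the words $\kappa(u_i)$ with $y_i=y$. Let $S_y(\kappa)$ be the length of the longest common suffix of the words $\kappa(u_{i-1})$ with $y_i=y$.

Suppose $\psi(h)=\kappa(p)$. Erasing the variables outside $h$ turns $\psi$ into a morphism fixing $h$, which is the identity. So $\psi(y)$ consists of $y$, preceded by some number $\lambda_y$ and followed by some number $\rho_y$ of variables outside $h$. Consequently, $h\to\kappa(p)$ iff the following system has an integer solution:
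$$\lambda_{y_1}=|u_0|,\qquad\rho_{y_m}=|u_m|,\qquad\rho_{y_i}+\lambda_{y_{i+1}}=|u_i|\quad(1\le i<m),$$
$$0\le\rho_y\le P_y(\kappa),\qquad0\le\lambda_y\le S_y(\kappa)\qquad(y\in\mathrm{var}(h)).$$
The equations do not depend on $\kappa$.

For the identity, the system has no solution. Join two unknowns if they share an equation, and take a connected component without a solution. Its equations are contradictory, or determine all its unknowns, or express each as a constant plus or minus one free integer $t$. In the last case, the bounds on each unknown confine $t$ to an interval, and two of these intervals must be disjoint. In every case, the equations and the bounds on at most two unknowns are already contradictory.

A value $P_y$ or $S_y$ is determined either by the end of a word or by a mismatch between two variables. So it is preserved by every colouring, or by every colouring that separates those two variables. We therefore have to separate at most two pairs of variables. Two colours suffice, since a graph with two edges is bipartite. □

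*Proof of Theorem 5.* The subset query $g$ asks whether $p\to g$. By Lemma 1, the membership query $\gamma_n(g)$ asks the same. So it suffices to treat subset queries.

The learner keeps a string $h$, initially empty. Later, $h$ will always be a succinct projection of $p$, up to renaming. One round consists of the following steps.

1. Query all patterns $g$ of length at most $n$ that satisfy $h\not\to g$ and arise by inserting occurrences of at most two new variables into $h$. There are fewer than $3^{n+1}$ of them. If all answers are 'no', output $h$. Otherwise choose a $g$ with $p\to g$.
2. As long as this is possible while keeping $p\to g$, replace some but not all occurrences of a variable of $g$ by a new variable. There are fewer than $n$ such replacements, and each search takes at most $2^n$ queries.
3. Replace $h$ by a succinct pattern equivalent to $g$.

After step 2, take $\varphi(p)=g$. No variable occurs twice among the words $\varphi(y)$, since renaming one occurrence would allow another replacement. By Lemma 2(i), $g$ is equivalent to the projection of $p$ to the variables not erased by $\varphi$. By the second observation above, the new $h$ has the required form.

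The language $L(h)$ grows strictly in each completed round, and $p$ has at most $2^n$ projections. So $2^{O(n)}$ queries are asked in total. The learner does not halt with $h$ empty, since $p\to x_1^{|p|}$. When it halts, Lemma 5 gives $h\to p$, and therefore $L(h)=L(p)$.

To learn in the limit, run this procedure with the length bounds $1,2,\dots$, aborting any run that exceeds its query bound. Adopt the output of a run only if it is a pattern not equivalent to the current hypothesis. □

## 5 Connections to one-shot learning

The learner of Theorem 1 always knows that $L(p)\subseteq L(q)$. To halt without a length bound, it has to confirm the reverse inclusion. Very few subset queries suffice for this, but in polynomial time a bounded number does not.

**Theorem 6.** *(i) The class $\mathcal C$ has a polynomial-time one-shot learner that asks $n\log n+O(n)$ superset queries and $O(\log\log n)$ subset queries on targets in $\mathcal C_n$. All its queries are from $\mathcal C$.*

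*(ii) Let $M$ be a polynomial-time one-shot learner for $\mathcal C$ that uses the three query types, with patterns as subset and superset queries. On some target in $\mathcal C_n$, $M$ asks $\Omega(\log\log n)$ subset or membership queries. The implied constant depends on $M$.*

*Proof.* (i) Run the learner of Theorem 1 with two changes. After each phase, ask the subset query $q$ and halt if the answer is 'yes'. Replace $N$ by $\max\{N,|q|\}^2$ in step 3.

After $O(\log\log n)$ phases, $N$ reaches a value of at least $n$, and the first such value is $O(n^2)$. The learner halts after that phase at the latest. Each phase starts with at most $\sqrt N$ variables, so the number of tests is still $O(n)$. The bounds of Lemma 4 do not depend on $N$.

(ii) Let $t(n)\ge n$ be an increasing polynomial bounding the running time of $M$. Call subset and membership queries *checks*. We may assume that $M$ never asks about the empty word. Define
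$$p_0=x_1,\qquad T_i=t(|p_i|)+1,\qquad p_{i+1}=\gamma_{T_i}(p_i),$$
where the letters $a$ and $b$ are read as the variables $x_1$ and $x_2$.

Every query of $M$ on the target $p_i$ is shorter than $T_i$. By Lemma 1, each of these superset queries has the same answer for $p_{i+1}$ as for $p_i$. Both variables occur at least $T_i$ times in $p_{i+1}$, so all non-empty words of $L(p_{i+1})$ have length at least $T_i$. Hence each check in the run on $p_i$ has the answer 'no' for $p_{i+1}$. For the same reason, $L(p_{i+1})\ne L(p_i)$.

It follows that the run on $p_i$ contains a check answered 'yes'. Let $d_i$ be the number of checks before the first such one. The run on $p_{i+1}$ is identical up to that check, which is now answered 'no'. So $d_{i+1}\ge d_i+1$, and $d_i\ge i$.

Finally, $|p_{i+1}|\le|p_i|\,T_i(2T_i+2)$ is polynomial in $|p_i|$. Thus $\log\log|p_i|=O(i)$ for $i\ge1$. □

With a third letter, the subset queries can be replaced by extra superset queries. The test words below are a variant of Reidenbach's telltales [15].

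**Theorem 7.** *Let $|\Sigma|\ge3$. Then $\mathcal C$ has a polynomial-time one-shot learner that asks $n\log n+O(n)$ extra superset queries on targets in $\mathcal C_n$. Each query is either in $\mathcal C$ or of the form $\Sigma^*\setminus\{w\}$.*

*Proof.* The superset query $\Sigma^*\setminus\{w\}$ reveals whether $w\in L(p)$. Run the learner of Theorem 1, and add the following test after each phase.

Name the variables of $q$ as $x_1,\dots,x_v$, put $T=|q|$, and let $c$ be a third letter. For $x\in\mathrm{var}(q)$, let $\delta_x$ be $\gamma_{2T}$, except that $c$ is inserted after the first $T$ segments of the image of $x$. Halt with $q$ if all the words $\delta_x(q)$ belong to $L(p)$.

The test succeeds if $L(q)=L(p)$. It takes at most $|q|$ queries, which is at most half the parameter of the next phase and at most $n$. So the tests add $O(n)$ queries in total.

Conversely, suppose the test succeeds. Fix a parse $\varphi$ of $q=y_1\cdots y_T$ and a variable $x$. Choose $\tau$ with $\tau(p)=\delta_x(q)$. Then $\tau\circ\varphi$ cuts $\delta_x(q)$ into $T$ pieces.

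For each variable, choose among its first $T$ segments one that is never cut. Decoding as in Lemma 1 gives a morphism that maps $q$ to itself. Since $q$ is tight, this morphism erases nothing, so it is the identity. Hence the $i$-th piece contains the chosen segment of the $i$-th block $\delta_x(y_i)$. The same argument applies to the last $T$ segments.

So the $i$-th piece contains a segment from each half of the $i$-th block, and everything between them. It follows that $\tau(\varphi(x))$ contains exactly one $c$, and no other $\tau(\varphi(y))$ contains any. Thus $\tau\circ\varphi$ anchors $x$, and by Lemma 2(ii), so does $\varphi$. As $x$ was arbitrary, Lemma 2(i) gives $L(q)=L(p)$. □

Lange and Zilles [10] assume at least three letters, so Theorem 7 answers their question on constant-free $k$-variable patterns for all $k$ at once. For the whole class $\mathcal C$, its leading term is optimal by Theorem 2.

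The third letter cannot be dropped. Learnability with extra superset queries implies learnability in the limit from positive data [10, Theorem 15], and the latter fails for $\mathcal C$ over two letters [14]. Theorems 1 to 6 hold over two letters as well. There, superset queries find the target in polynomial time, but no learner using superset queries alone can always tell that it has done so.

## References

1. D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
2. D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
3. R. Arratia. On the Stanley–Wilf conjecture for the number of permutations avoiding a given pattern. *Electronic Journal of Combinatorics*, 6:N1, 1999.
4. B. ten Cate, V. Dalmau. Conjunctive queries: unique characterizations and exact learnability. *ACM Transactions on Database Systems*, 47(4), 2022.
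5. G. Filè. The relation of two patterns with comparable languages. *Proc. Symposium on Theoretical Aspects of Computer Science*, LNCS 294, 184–192, Springer, 1988.
6. D. D. Freydenberger, D. Reidenbach. Inferring descriptive generalisations of formal languages. *Proc. Conference on Learning Theory*, 2010.
7. Z. Gao. The teaching complexity of erasing pattern languages with bounded variable frequency. arXiv:1905.07737, 2019.
8. F. K. Hwang. A method for detecting all defective members in a population by group testing. *Journal of the American Statistical Association*, 67:605–608, 1972.
9. T. Jiang, A. Salomaa, K. Salomaa, S. Yu. Decision problems for patterns. *Journal of Computer and System Sciences*, 50:53–63, 1995.
10. S. Lange, S. Zilles. On the learnability of erasing pattern languages in the query model. *Proc. Int. Conf. on Algorithmic Learning Theory*, LNAI 2842, Springer, 2003.
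11. M. Lothaire. *Combinatorics on Words*. Addison-Wesley, 1983.
12. F. Mansouri, A. F. Pour, G. Velegkas, S. Zilles. Query feedback and teaching for stable and certifiable language generation. arXiv:2610.28918, 2026.
13. J. Nessel, S. Lange. Learning erasing pattern languages with queries. *Theoretical Computer Science*, 348:41–57, 2005.
14. D. Reidenbach. A non-learnable class of E-pattern languages. *Theoretical Computer Science*, 350:91–102, 2006.
15. D. Reidenbach. Discontinuities in pattern inference. *Theoretical Computer Science*, 397:166–193, 2008.
16. T. Shinohara. Polynomial time inference of extended regular pattern languages. *Proc. RIMS Symposium on Software Science and Engineering*, LNCS 147, 115–127, Springer, 1983.
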